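# A Short Proof of Convergence for the Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming

Claude

*Autonomous unpublished manuscript*

A short proof is given that Schweitzer's iterative scheme for the functional equations

$$v_i^*=\max_k\Big[q_i^k-g^*T_i^k+\sum_{j=1}^N P_{ij}^k v_j^*\Big],\qquad 1\le i\le N,$$

with finitely many alternatives and with his restriction on the step size, converges whenever the equations have a solution. This includes his case, in which every maximal-gain policy has a single subchain and the limit is unique. The proof compares one suitably chosen limit point with its predecessor, and quotes no other convergence theorem.

## 1. Introduction

This paper gives a new proof of the main theorem of Schweitzer [1], which concerns the equations

$$v_i^*=\max_{k\in\alpha_i}\Big[q_i^k-g^*T_i^k+\sum_{j=1}^N P_{ij}^k v_j^*\Big],\qquad 1\le i\le N. \tag{1}$$

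Each state $i$ has a finite nonempty set $\alpha_i$ of alternatives. Alternative $k$ has mean reward $q_i^k$, mean holding time $T_i^k>0$, and transition probabilities $P_{ij}^k\ge0$ with $\sum_jP_{ij}^k=1$. Operations and inequalities on vectors are componentwise, and a scalar also denotes the corresponding constant vector. Since $T_i^k>0$, Eq. (1) says that $R(v^*)=g^*$, where

$$R(x)_i=\max_{k\in\alpha_i}\Big[q_i^k+\sum_{j=1}^N P_{ij}^k x_j-x_i\Big]\Big/T_i^k. \tag{2}$$

A policy $A$ selects one alternative in each state, and so determines $q^A$, $T^A$ and $P^A$. A *subchain* of $A$ is a closed irreducible set of states for $P^A$. On a subchain with equilibrium distribution $\pi$, the gain rate vector $g^A$ equals $\sum\pi_iq_i^A/\sum\pi_iT_i^A$. On transient states it is determined by $g^A=P^Ag^A$. The policy is *maximal-gain* if $g^A\ge g^B$ for all policies $B$.

Earlier proofs of convergence are of three kinds.

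The first kind rests on the asymptotic theory of value iteration. Ref. [1] reduces its scheme to White's [2] and then quotes a convergence theorem for the latter. Schweitzer and Federgruen [3] and Platzman [4] later relaxed the assumption on subchains.

The second kind shows that a power of the iteration is a contraction [5–7]. This works well when *every* policy has a single subchain, but the theorem assumes this only of the maximal-gain policies.

The third kind uses general results on nonexpansive maps. One is Ishikawa's theorem [8], applied to such schemes in [7, 9]. Another is Jiang's theorem on order-preserving maps [10], which Lins [11, Theorem 3.2] generalized with a short proof.

The present proof is closest to those of Ishikawa and Lins. Both follow the iteration backward through arbitrarily many steps. Here a rule for breaking ties makes one step enough. The argument is in Section 4, and Section 6 compares it with theirs.

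## 2. Schweitzer's Iterative Scheme

Let $v(0)$ be any vector with $v(0)_N=0$. In the notation of Eq. (2), the scheme of [1, Eq. (6)] is

$$g(n)=R(v(n))_N,\qquad v(n+1)=v(n)+\tau\,[R(v(n))-g(n)], \tag{3}$$

so that $v(n)_N=0$ for all $n$. The step size $\tau>0$ must satisfy

$$(1-P_{ii}^k)\,\tau/T_i^k<1\qquad\text{for all } i,k. \tag{4}$$

**Theorem.** *Let $\tau>0$ satisfy Eq. (4).*

*(a) If Eq. (1) has a solution $(g^*,v^*)$, then $g(n)\to g^*$, and $v(n)$ converges to a vector $v(\infty)$ such that $(g^*,v(\infty))$ solves Eq. (1).*

*(b) If every maximal-gain policy has a single subchain, then Eq. (1) has a solution, $g^*$ is the maximal gain rate, and $v^*$ is unique up to an additive constant. Hence $g(n)\to g^*$ and $v(n)\to v^*-v_N^*$ for every $v(0)$.*

The last sentence is the theorem of [1]. Periodic and transient states are allowed. Part (a), which is also known (see [3] and [7, Theorem 15]), contains the whole convergence assertion. The existence and uniqueness in part (b) are classical, and [1] takes them from the literature. They are proved in Section 5 for completeness.

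## 3. Rewriting the Scheme

Following [1], put

$$\tilde P_{ij}^k=\delta_{ij}+(P_{ij}^k-\delta_{ij})\,\tau/T_i^k .$$

By Eq. (4), these are transition probabilities with $\tilde P_{ii}^k>0$. Suppose that $(g^*,v^*)$ solves Eq. (1), and define $F(x)=x+\tau[R(x)-g^*]$. Then $F(v^*)=v^*$, and

$$F(x)_i=\max_{k\in\alpha_i}\Big[\tau\,(q_i^k/T_i^k-g^*)+\sum_{j=1}^N\tilde P_{ij}^kx_j\Big]. \tag{5}$$

Given $x$, let $Q=\tilde P^A$, where $A$ attains these maxima at $x$. Using the same policy at any other point $y$ gives

$$F(x)-F(y)\le Q\,(x-y)\quad\text{for all }y,\qquad Q\text{ stochastic},\quad Q_{ii}>0. \tag{6}$$

In particular, for any scalar $c$,

$$x\le y+c\quad\text{implies}\quad F(x)\le F(y)+c. \tag{7}$$

Let $x(0)=v(0)$ and $x(n+1)=F(x(n))$. Since $R(x+c)=R(x)$, induction gives

$$v(n)=x(n)-x(n)_N,\qquad g(n)=R(x(n))_N. \tag{8}$$

If $x(n)$ converges, then by continuity its limit is a fixed point of $F$, that is, a solution of $R(x)=g^*$. Part (a) then follows from Eq. (8).

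## 4. Proof of Convergence

Choose $c$ with $v^*-c\le x(0)\le v^*+c$. By Eq. (7), every $x(n)$ obeys the same bounds. The set $\Omega$ of limit points of $x(n)$ is therefore nonempty and compact. Each $z\in\Omega$ equals $F(y)$ for some $y\in\Omega$: if $x(n_m)\to z$, take for $y$ a limit point of $x(n_m-1)$.

*Step 1: $F(z)\le z$ for all $z\in\Omega$.* Choose $z\in\Omega$ and a state $i$ so that the increment $M=F(z)_i-z_i$ is as large as possible. **Among all such pairs, take one with $z_i$ as small as possible.** Both choices exist by compactness. Write $z=F(y)$ with $y\in\Omega$. By Eq. (6),

$$M=F(z)_i-F(y)_i\le\sum_jQ_{ij}\,[F(y)_j-y_j].$$

No bracket exceeds $M$, and $Q_{ii}>0$, so $F(y)_i-y_i=M$. Thus $(y,i)$ is also a maximizing pair, and the tie-breaking rule gives $z_i\le y_i$. Hence $M=z_i-y_i\le0$.

*Step 2: $\Omega$ is a single point.* Let $z\in\Omega$ and $\delta>0$. The inequality $x(n)\le z+\delta$ holds for some $n$. By Eq. (7) and Step 1, it holds for all later $n$. Since $\delta$ is arbitrary, $z'\le z$ for every $z'\in\Omega$. Interchanging $z$ and $z'$ gives $z'=z$.

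A bounded sequence with only one limit point converges. This proves part (a). ∎

## 5. Existence and Uniqueness of the Limit

The arguments of this section are standard; compare Blackwell [12] and Schweitzer and Federgruen [13]. For a policy $A$, write

$$R^A(x)=q^A/T^A+(\tilde P^A-I)x/\tau,$$

so that $R=\max_AR^A$. Let $\Pi^A$ be the Cesàro limit of the powers of $\tilde P^A$.

The rows of $\tilde P^A-I$ are those of $P^A-I$ multiplied by $\tau/T_i^A$. Thus $\tilde P^A$ and $P^A$ have the same subchains and fix the same column vectors, and the equilibrium distribution of $\tilde P^A$ on a subchain is proportional to $\pi_iT_i^A$. It follows that $g^A=\Pi^A(q^A/T^A)$. Since $\Pi^A(\tilde P^A-I)=0$,

$$g^A=\Pi^AR^A(x)\qquad\text{for every }x. \tag{9}$$

If $R(v^*)=g^*$, Eq. (9) gives $g^A\le g^*$, with equality when $A$ attains the maxima at $v^*$. So $g^*$ is the maximal gain rate, and every such $A$ is maximal-gain.

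Now assume the hypothesis of part (b).

*Existence.* For $\lambda>0$, the map $x\mapsto[x+\tau R(x)]/(1+\lambda\tau)$ is a contraction in the maximum norm, because each $\tilde P^A$ is stochastic. Its fixed point $w=w_\lambda$ satisfies $R(w)=\lambda w$ and $\|\lambda w\|\le\max|q_i^k/T_i^k|$. Let $\lambda\to0$ along a sequence for which $\lambda w$ tends to a vector $\gamma$ and one fixed policy $A$ attains the maxima in $R(w)$.

Every policy $B$ satisfies $R^B(w)\le\lambda w$. Multiplying by $\lambda$ and passing to the limit gives $\tilde P^B\gamma\le\gamma$, whence $\Pi^B\gamma\le\gamma$. Multiplying instead by $\Pi^B$ and using Eq. (9) gives $g^B\le\Pi^B\gamma$. Therefore $g^B\le\gamma$, with equality throughout when $B=A$.

Thus $A$ is maximal-gain and has a single subchain, so $\tilde P^A$ fixes only constant vectors. In particular $\gamma$ is constant, and $\tilde P^A-I$ is one-to-one on the subspace $x_N=0$. Since

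$$(\tilde P^A-I)(w-w_N)=\tau(\lambda w-q^A/T^A)$$

is bounded, so is $w-w_N$. Any limit point $v^*$ of $w-w_N$ satisfies $R(v^*)=\gamma$.

*Uniqueness.* Let $R(v)=R(v')=g^*$, and let $A$ and $B$ attain the maxima at $v$ and $v'$ respectively. By Eq. (6), the difference $u=v-v'$ satisfies $\tilde P^Bu\le u\le\tilde P^Au$. Hence the set $U$ where $u$ is largest is closed under $A$, and the set $L$ where $u$ is smallest is closed under $B$.

Suppose $u$ is not constant, so that $U$ and $L$ are disjoint. The policy which follows $A$ on $U$ and $B$ elsewhere has a subchain in $U$ and another in $L$. Each of its subchains either lies in $U$ or misses $U$. Each is therefore a subchain of $A$ or of $B$, and has gain rate $g^*$. This policy is then maximal-gain with at least two subchains, a contradiction. This proves part (b). ∎

The assertion of [1] about policies also follows, under either hypothesis of the theorem. An alternative that is not maximizing at $v(\infty)$ is not maximizing at $v(n)$ for large $n$. So from some $n$ on, every policy attaining the maxima in Eq. (3) is maximal-gain.

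## 6. Motivating the Proof

Let $\varepsilon=\min_{i,k}\tilde P_{ii}^k$. By Eq. (6), a state whose increment is nearly the largest also had a nearly largest increment one step earlier, with the error multiplied by at most $1/\varepsilon$. A bounded coordinate cannot keep rising at a fixed rate, so the largest increment must tend to zero.

This mechanism is Ishikawa's [8]; see also van der Wal [6] for Markov decision processes. A direct proof along these lines needs an inequality across $p$ steps, established by induction, with errors of order $\varepsilon^{-p}$. The increments are then summed, and limits are taken first in $n$ and then in $p$.

On the limit set the errors vanish. Lins [11] makes an extremal choice there and passes to predecessors, as is done above. He chooses two points at maximal distance, and uses the Freudenthal–Hurewicz theorem that a nonexpansive map is an invertible isometry of a compact limit set. He then shows that a functional is constant along the whole backward orbit of one point, and that this orbit comes arbitrarily close to the other point.

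The contribution here is the choice made in Step 1: maximize the *increment*, then minimize the *coordinate*. If the largest increment were positive, the predecessor would have the same increment from a lower starting value, which is already a contradiction. This removes the $p$-step inequality and the double limit, and it needs neither the isometry theorem nor the recurrence of orbits. Step 2 is a one-sided form of the familiar argument that an orbit of a nonexpansive map converges if it accumulates at a fixed point. Because it is one-sided, the smallest increment never has to be examined.

## 7. Bounds on $g^*$

Assume Eq. (4), and that Eq. (1) has a solution. Odoni's bounds [14], in the form used in [1], are

$$g^+(n)=\max_iR(v(n))_i,\qquad g^-(n)=\min_iR(v(n))_i .$$

Since $x(n+1)-x(n)=\tau[R(v(n))-g^*]$, Eq. (7) shows that $g^+(n)$ is nonincreasing and $g^-(n)$ is nondecreasing. By part (a), both tend to $g^*$.

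Step 1 also has a short quantitative counterpart, which is not needed for the theorem. If $S$ is the difference between the largest and smallest components of $v(0)-v^*$, then

$$0\le g^+(n)-g^*\le\frac{S}{\tau\sqrt{\varepsilon\,(n+1)}}. \tag{10}$$

Two-sided bounds of this order are known [9, 15]. They rest on the work of Baillon and Bruck [16] and of Cominetti, Soto and Vaisman [17]. The derivation below instead adapts Bernstein's device of adding a squared function to its squared derivative; see [18] for its one-sided use in convex equations.

Add a constant to $v^*$ so that $e(n)=x(n)-v^*$ satisfies $0\le e(0)\le S$. Then $e(n)\ge0$ for all $n$, by Eq. (7). Let $d(n)$ be the positive part of $x(n)-x(n-1)$, with $d(0)=0$. Taking $Q$ from Eq. (6) at the point $x(n)$ gives

$$e(n+1)\le Qe(n)\quad(n\ge0),\qquad d(n+1)\le Qd(n)\quad(n\ge1).$$

By convexity, the second inequality yields $n\,d(n+1)^2\le n\,Q[d(n)^2]$ for all $n\ge0$. With $b=e(n+1)_i\ge0$, the first yields

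$$\sum_jQ_{ij}e(n)_j^2-b^2=\sum_jQ_{ij}[e(n)_j-b]^2+2b\,[(Qe(n))_i-b]\ \ge\ \varepsilon\,d(n+1)_i^2,$$

on keeping only the term $j=i$. Hence $W(n)=e(n)^2+\varepsilon n\,d(n)^2$ satisfies $W(n+1)\le QW(n)$. It follows that $W(n)\le S^2$ for all $n$. Since $\max_id(n+1)_i=\tau[g^+(n)-g^*]$, this gives Eq. (10).

## 8. Choice of $\tau$

Section 4 uses the strictness of Eq. (4) exactly once, when $Q_{ii}>0$ forces the predecessor to have the largest increment *in the same state*. Schweitzer's two-state example shows that strictness cannot be dropped in general. Take one alternative per state, with $q_i=0$, $T_i=1$ and $P_{12}=P_{21}=1$. Equation (3) becomes

$$v(n+1)_1=(1-2\tau)\,v(n)_1 .$$

For $\tau>0$, this converges from every starting value exactly when $\tau<1$, which is Eq. (4). At $\tau=1$ the map $F$ exchanges the two coordinates, and the largest increment passes from one state to the other forever.
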